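\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Pro}{{\sf P}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Mea}{{\sf M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ccg}{\mathcal{C}_{\gamma}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Limits of Second-Order Asymptotic Optimality\\ in Sequential Change Detection}
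\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential change detection is studied when the pre-change distribution is known and the post-change distribution belongs to an arbitrary, possibly nonparametric, class. For a finite class, Fellouris and Sokolov showed that the additional worst-case delay caused by not knowing the post-change distribution can be kept bounded as the expected time to a false alarm, $\gamma$, grows. We show that this is possible if and only if the class is countable, and that in the non-arithmetic case the attainable additional delays are exactly those that satisfy Kraft's inequality. For uncountable classes we characterize, under a moment condition, the growth rates that can be attained simultaneously at all members of the class. Coefficients of $\log\log\gamma$ are governed by the packing dimension in the Hellinger metric, and powers of $\log\gamma$ by an analogous entropy index. Some common rate $o(\log\gamma)$ exists if and only if the class is a countable union of totally bounded sets. The main tool is a converse of Lorden's construction that needs no assumption on the post-change distribution: every detection rule can be turned into a one-sided sequential test, with a loss that depends neither on the rule nor on $\gamma$. It also follows that any countable collection of detection rules can be merged into one that is, up to a bounded term, as fast as each of them under every post-change distribution. Finally, we apply these results to networks with infinitely many sensors and to changes of unknown magnitude.
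\end{abstract}

\section{Introduction}

Consider a stream of independent observations, each of which may collect the readings of many sensors, whose distribution changes at an unknown time. An alarm must be raised soon after the change, while the expected time to a false alarm is kept above a level $\gamma$. If both distributions are known, Page's CUSUM rule \cite{page} is optimal for Lorden's criterion \cite{lorden,moust,ritov}. Its delay is $(\log\gamma)/I+\calo(1)$, where $I$ is the Kullback--Leibler information number. In most applications the post-change distribution is only known to belong to some class $\cP$, and the basic question is how much this uncertainty costs.

Two answers are available. When $\cP$ is finite, as in the multisensor problem with an unknown subset of affected sensors \cite{mei}, Fellouris and Sokolov \cite{fs} showed that generalized likelihood ratio (GLR) and mixture versions of the CUSUM rule are \emph{second-order} asymptotically optimal. That is, under each member of $\cP$ they lose only a bounded amount relative to the oracle rule. When $\cP$ is a regular $K$-dimensional exponential family, the minimax loss is $(K/2)\log\log\gamma$ in units of information; see \cite{lp,sy} and the survey \cite{hk}.

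These results do not tell us which property of $\cP$ is responsible for second-order optimality, or what replaces it in a general class. Moreover, second-order optimality is a \emph{pointwise} notion, in which the post-change distribution is fixed and $\gamma\to\infty$. A minimax bound does not exclude it, because the least favorable distribution may move with $\gamma$. In this work we characterize what can be achieved pointwise, for an arbitrary class. Let $\Delta_\theta$ be the additional delay under $\theta\in\cP$, in units of information, and equip $\cP$ with the Hellinger metric. Our results give the following equivalences.

\begin{center}
\begin{tabular}{l|l}
Some rule has, for every $\theta\in\cP$, & if and only if \\ \hline
$\Delta_\theta=\calo(1)$ & $\cP$ is countable \\
$\Delta_\theta\le (d/2+o(1))\log\log\gamma$ & $\cP$ has packing dimension at most $d$ \\
$\Delta_\theta\le (\log\gamma)^{a+o(1)}$, where $a<1$ & $\cP$ has entropy order at most $2a/(1-a)$ \\
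$\Delta_\theta=\calo(\psi)$ for a common $\psi=o(\log\gamma)$ & $\cP$ is a countable union of totally bounded sets
\end{tabular}
\end{center}

The first and last rows hold under the second-moment assumption of \cite{fs}. The middle rows require all moments of the log-likelihood ratios to be finite. No parametric structure, smoothness or compactness is assumed. For the first three rows we also determine how the constant, the coefficient or the exponent may vary with $\theta$.

The usual lower bounds on the delay select a time window in which false alarms are unlikely. They lose at least the logarithm of the window length, which is of order $\log\log\gamma$ and hides the first two rows of the table. We remove this loss in Theorem~\ref{thm:converse}, which states that, up to a bounded term, change detection and one-sided sequential testing are the same problem under all post-change distributions at once. This also shows that the phenomenon in \cite{fs} is not specific to CUSUM rules or to likelihood ratios: any countable list of detection rules can be merged at a bounded cost.

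We now comment on related work. The passage from tests to detection rules is due to Lorden \cite{lorden}. Ramdas \cite{ramdas} characterizes testability and detectability, with first-order rates, in general iid models. He allows composite pre-change classes, which we do not, and his finite-sample lower bound contains the logarithmic loss just mentioned. Higher-order optimality of mixture tests was studied by Pollak \cite{pollak78} for exponential families and by Fellouris and Tartakovsky \cite{ft} for finite classes. The way we average over change-points comes from the integral delay of Pollak and Tartakovsky \cite{pt}. Our pointwise bounds are counterparts of results in data compression by Rissanen \cite{rissanen} and Barron and Hengartner \cite{bh}, and the relation between packing dimension and compression is known from \cite{ahlm}. We use an information inequality of Haussler and Opper \cite{ho} and a comparison of divergences in the style of Wong and Shen \cite{ws}, and we include short proofs of both.

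The paper is organized as follows. In Section~\ref{sec:general} we state the problem and reduce it to testing. Section~\ref{sec:entropy} relates the additional delay to metric entropy. Countable classes are treated in Section~\ref{sec:countable}, uncountable ones in Section~\ref{sec:uncountable}, and multisensor examples in Section~\ref{sec:multi}. Section~\ref{sec:conc} concludes, and the longer proofs are collected in the Appendix. We write $x^+=\max\{x,0\}$, $\KL$ denotes Kullback--Leibler divergence, and finite sets count as countable. Asymptotic statements refer to $\gamma\to\infty$, and the implied constants may depend on $\theta$.

\section{A general sequential change detection problem}\label{sec:general}

\subsection{Problem formulation}

Let $X_1,X_2,\ldots$ be independent observations in a standard Borel space. They have a known density $f$ up to time $\nu\in\{0,1,\ldots\}$ and distribution $\theta$ after it. We denote the corresponding probability and expectation by $\Pro_\nu^\theta$ and $\Exp_\nu^\theta$, and by $\Pro_\infty$ and $\Exp_\infty$ when there is no change. To allow randomization, each $X_t$ is accompanied by an independent uniform variable $U_t$, and $\cF_t:=\sigma(X_s,U_s;\,s\le t)$.

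A detection rule is an $\{\cF_t\}$-stopping time $T\ge1$, and $\ccg:=\{T:\Exp_\infty[T]\ge\gamma\}$. The delays of Lorden \cite{lorden} and Pollak \cite{pollak85} are
\[
\cJ_\theta[T]:=\sup_{\nu\ge0}\,\esssup\,\Exp_\nu^\theta[(T-\nu)^+\mid\cF_\nu],
\qquad
\tilde\cJ_\theta[T]:=\sup_{\nu\ge0}\Exp_\nu^\theta[T-\nu\mid T>\nu],
\]
so that $\tilde\cJ_\theta\le\cJ_\theta$. Let $I_\theta\in(0,\infty]$ be the Kullback--Leibler divergence of $\theta$ from the pre-change distribution. Except in Subsection~\ref{sec:converse}, where no assumption is needed, we work with a class $\cP$ of distinct post-change distributions that satisfy the conditions of \cite{fs}. Thus, each $\theta\in\cP$ has a density $f_\theta\neq f$, and
\[
\ell_t^\theta:=\log\frac{f_\theta}{f}(X_t)
\]
is integrable under $\Pro_\infty$ and square-integrable under $\Pro_0^\theta$. We set $Z_t^\theta:=\sum_{s\le t}\ell_s^\theta$ and denote by $V_\theta$ the variance of $\ell_1^\theta$ under $\Pro_0^\theta$.

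\subsection{The oracle rule}

Let $\cJ_\theta^*(\gamma):=\inf_{T\in\ccg}\cJ_\theta[T]$. The CUSUM rule
\[
S_b^\theta:=\inf\Bigl\{t\ge1:\max_{0\le s<t}(Z_t^\theta-Z_s^\theta)\ge b\Bigr\},\qquad b>0,
\]
attains this infimum for $\gamma=\Exp_\infty[S_b^\theta]$ \cite{moust,ritov}, and $I_\theta\cJ_\theta^*(\gamma)=\log\gamma+\calo(1)$. If $\ell_1^\theta$ is non-arithmetic, then $e^{-b}\Exp_\infty[S_b^\theta]$ has a positive finite limit and $I_\theta\cJ_\theta[S_b^\theta]-b$ has a finite limit as $b\to\infty$; see \cite{khan,tnb} and \cite[Sec.~4]{fs}. In that case there is a constant $\kappa_\theta$ such that
\begin{equation}\label{eq:oracle}
I_\theta\,\cJ_\theta^*(\gamma)=\log\gamma+\kappa_\theta+o(1).
\end{equation}

\begin{definition}
A \emph{scheme} is a family of rules $T_\gamma\in\ccg$, $\gamma>1$. Its \emph{additional delay} under $\theta$ is
\[
\Delta_\theta(\gamma):=I_\theta\,\cJ_\theta[T_\gamma]-\log\gamma .
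\]
The scheme is \emph{second-order asymptotically optimal at $\theta$} if $\cJ_\theta[T_\gamma]-\cJ_\theta^*(\gamma)=\calo(1)$, or equivalently if $\Delta_\theta(\gamma)=\calo(1)$.
\end{definition}

The rules of a scheme need not be related to each other for different values of $\gamma$.

\subsection{From detection rules to one-sided tests}\label{sec:converse}

A \emph{one-sided test of level $\alpha$} is a stopping time $\tau\ge1$ with $\Pro_\infty(\tau<\infty)\le\alpha$. Lorden \cite[Th.~2]{lorden} proved that if such a test is started afresh at every time instant, and $T$ is the first time at which one of the copies stops, then
\begin{equation}\label{eq:lorden}
\Exp_\infty[T]\ge1/\alpha\qquad\text{and}\qquad\cJ_\theta[T]\le\Exp_0^\theta[\tau]\quad\text{for every }\theta .
\end{equation}
Our first theorem reverses this construction.

\begin{theorem}\label{thm:converse}
For every distribution $\theta$ other than the pre-change one and every $I'\in(0,I_\theta)$ there is a finite constant $C(\theta,I')$ such that the following holds. For any $\gamma\ge1$, $T\in\ccg$ and $p\in(0,1]$ there is a one-sided test $\tau$ of level $p/\gamma$ that satisfies, simultaneously for all $\theta$ and $I'$,
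\begin{equation}\label{eq:converse}
\Exp_0^\theta[\tau]\le\tilde\cJ_\theta[T]+\frac{\log(1/p)}{I'}+C(\theta,I').
\end{equation}
\end{theorem}

The test first feeds $T$ with a simulated pre-change history of random length $\nu$, and then with the real observations. When $T$ stops, a probability distribution over the possible change-points is computed from the whole path, without using $\nu$. The mass that it gives to $\nu$ sets the level of a confirmatory test on new observations. Without a change, this mass is $1/\Exp_\infty[T]$ on average. With a change, its logarithm has a bounded expectation, because locating a change-point to within a bounded error does not require an accurate knowledge of $\theta$.

\begin{corollary}\label{cor:merge}
Let $\{T_\gamma^i\}$, $i\in\bN$, be arbitrary schemes, and let $p_i>0$ with $\sum_ip_i\le1$. There is a scheme $\{T_\gamma\}$ such that, for all $i$, $\gamma$, $\theta$ and $I'\in(0,I_\theta)$,
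\[
\cJ_\theta[T_\gamma]\le\tilde\cJ_\theta[T_\gamma^i]+\frac{\log(1/p_i)}{I'}+C(\theta,I').
\]
It also satisfies $\Pro_\infty(T_\gamma\le t)\le t/\gamma$ for every $t$.
\end{corollary}

\begin{proof}
Let $\tau_i$ be the test that Theorem~\ref{thm:converse} associates with $T_\gamma^i$ and $p_i$. Then $\min_i\tau_i$ has level $1/\gamma$, and we apply \eqref{eq:lorden}. The last claim is a union bound over the starting times.
\end{proof}

\noindent\textit{Remark:} When the competing schemes are oracle CUSUM rules, Corollary~\ref{cor:merge} yields second-order optimality for any countable class, with no moment condition. However, the competitors are arbitrary and need not have a threshold that can be raised. Since there are only countably many computable schemes, a single scheme is within $\calo(1)$ of each of them under every post-change distribution. The corollary also shows that the criteria of Lorden and Pollak are equivalent to second order for all $\theta$ at once.

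\section{Additional delay and metric entropy}\label{sec:entropy}

The Hellinger distance $h$ is defined by $h^2(\theta,\theta'):=1-\int\sqrt{f_\theta f_{\theta'}}$. For $\Theta\subset\cP$, let $N(\Theta,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centered in $\Theta$, that cover $\Theta$. The set $\Theta$ is totally bounded if this number is finite for every $\varepsilon>0$.

We begin by showing that every detection rule contains a universal code. Let $\theta^n$ denote the $n$-fold product of $\theta$, and set
\[
c_\theta:=I_\theta\,C(\theta,I_\theta/2)+1+V_\theta/I_\theta .
\]

\begin{lemma}\label{lem:code}
For every $T\in\ccg$ there is a probability measure $\Mea$, with marginal $\Mea_n$ on the first $n$ observations, such that for all $\theta\in\cP$ and all integers $0\le n\le(\log\gamma)/(4I_\theta)$,
\[
I_\theta\,\tilde\cJ_\theta[T]-\log\gamma\ \ge\ \KL(\theta^n\,\|\,\Mea_n)-c_\theta .
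\]
\end{lemma}

The sets $\cP_k:=\{\theta\in\cP:I_\theta\le k,\ c_\theta\le k\}$, $k\in\bN$, increase to $\cP$. On each of them, Lemma~\ref{lem:code} limits the size of the set on which a given rule can perform well.

\begin{proposition}\label{prop:lower}
Let $\log\gamma\ge4k$, $\psi\ge0$ and $\Theta\subset\cP_k$. If a scheme has $\Delta_\theta(\gamma)\le\psi$ for every $\theta\in\Theta$, then
\[
\log N(\Theta,\varepsilon)\le\psi+k+1,\qquad\text{where}\quad\varepsilon^2:=\frac{8k(\psi+k+2)}{\log\gamma}.
\]
\end{proposition}

In the other direction, we use a weighted GLR-CUSUM as in \cite{fs}, with countably many charts placed on nets that become finer as $\gamma$ grows.

\begin{proposition}\label{prop:upper}
For $j\in\bN$, let $\Theta_j\subset\cP$ be totally bounded and let $0<\varepsilon_j(\gamma)\to0$. There is a scheme such that, whenever $\theta\in\Theta_j$, $m\ge2$ and $\Exp_0^\theta|\ell_1^\theta|^m<\infty$,
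\[
\Delta_\theta(\gamma)\le(1+o(1))\log N(\Theta_j,\varepsilon_j(\gamma))+\calo\bigl(1+\varepsilon_j(\gamma)^{2-2/m}\log\gamma\bigr).
\]
The same scheme has $\Delta_\theta(\gamma)=o(\log\gamma)$ for every $\theta\in\cP$.
\end{proposition}

\section{Countable classes}\label{sec:countable}

We can now identify the classes that admit a second-order optimal scheme, together with the attainable values of the bounded term.

\begin{theorem}\label{thm:countable}
\begin{enumerate}
\item[(i)] Any scheme is second-order asymptotically optimal at no more than countably many points. A scheme that is second-order asymptotically optimal at every $\theta\in\cP$ exists if and only if $\cP$ is countable.
\item[(ii)] Suppose that each $\ell_1^\theta$ is non-arithmetic, and let $r:\cP\to[0,\infty]$. There is a scheme with
\[
\limsup_{\gamma\to\infty}\,\bigl(\cJ_\theta[T_\gamma]-\cJ_\theta^*(\gamma)\bigr)\le r(\theta)\qquad\forall\,\theta\in\cP
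\]
if and only if
\begin{equation}\label{eq:kraft}
\sum_{\theta\in\cP}e^{-I_\theta\,r(\theta)}\le1 .
\end{equation}
In this case a weighted GLR-CUSUM attains $r$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark:} In \cite[Sec.~4]{fs}, the multichart CUSUM with weights $p$ is shown to have limiting additional delays $C_k(p)/I_k$, and these constants satisfy $\sum_ke^{-C_k(p)}=1$. By part (ii), no detection rule of any form can reduce one of them without increasing another. It also follows that the additional delay cannot tend to zero at two different distributions.

\section{Uncountable classes}\label{sec:uncountable}

For $\Theta\subset\cP$, define
\begin{align*}
\dim\Theta&:=\inf\,\sup_j\,\limsup_{\varepsilon\to0}\frac{\log N(\Theta_j,\varepsilon)}{\log(1/\varepsilon)},\\
\ord\Theta&:=\inf\,\sup_j\,\limsup_{\varepsilon\to0}\frac{\log(1+\log N(\Theta_j,\varepsilon))}{\log(1/\varepsilon)},
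\end{align*}
where the infima are over all representations $\Theta=\bigcup_{j\in\bN}\Theta_j$. Both are zero for the empty set. The first quantity is the \emph{packing dimension} \cite{tricot}, and we call the second the \emph{entropy order}.

\begin{theorem}\label{thm:rates}
Suppose that $\ell_1^\theta$ has finite moments of all orders under $\Pro_0^\theta$, for every $\theta\in\cP$.
\begin{enumerate}
\item[(i)] Let $d:\cP\to[0,\infty]$. There is a scheme with
\[
\limsup_{\gamma\to\infty}\frac{\Delta_\theta(\gamma)}{\log\log\gamma}\le\frac{d(\theta)}{2}\qquad\forall\,\theta\in\cP
\]
if and only if $\dim\{\theta:d(\theta)\le s\}\le s$ for every $s\in[0,\infty)$.
\item[(ii)] Let $a:\cP\to[0,1]$. There is a scheme with
\[
\Delta_\theta(\gamma)\le(\log\gamma)^{a(\theta)+o(1)}\qquad\forall\,\theta\in\cP
\]
if and only if $\ord\{\theta:a(\theta)\le s\}\le2s/(1-s)$ for every $s\in[0,1)$.
\end{enumerate}
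\end{theorem}

Constant functions $d$ and $a$ give the middle rows of the table in the Introduction. The general statement shows that adaptation is free at this precision: one scheme can attain the best coefficient, or the best exponent, on each of countably many subclasses.

First-order optimality, $\Delta_\theta=o(\log\gamma)$, is always attainable. The next result tells us when it can come with a rate. It needs only our standing second-moment assumption.

\begin{theorem}\label{thm:norate}
There exist a scheme and a function $1\le\psi(\gamma)=o(\log\gamma)$ such that $\Delta_\theta(\gamma)=\calo(\psi(\gamma))$ for every $\theta\in\cP$ if and only if $\cP$ is a countable union of totally bounded sets.
\end{theorem}

\noindent\textit{Remark:} Lemma~\ref{lem:code} concerns Pollak's delay, whereas the upper bounds concern Lorden's. Hence Theorems~\ref{thm:countable}(i), \ref{thm:rates} and~\ref{thm:norate} hold for both criteria.

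\section{Special multisensor problems}\label{sec:multi}

\subsection{Infinitely many sensors}

Suppose that there are independent sensors $k=1,2,\ldots$ with standard normal observations. At the change, the mean becomes $\mu_k>0$ in each sensor of an unknown non-empty set $\cA\subset\bN$, where $\sum_k\mu_k^2<\infty$. This is the model of \cite[Sec.~3]{fs} with infinitely many, increasingly weak sensors. The log-likelihood ratios are Gaussian, and
\[
h^2(\cA,\cB)=1-\exp\Bigl\{-\frac18\sum_{k\in\cA\triangle\cB}\mu_k^2\Bigr\}.
\]
If $\cA$ is known to be finite, the class is countable, and second-order optimality holds without any bound on $|\cA|$. If $\cA$ is arbitrary, it is impossible, however fast $\mu_k$ decays.

To find the correct rate in the latter case, note that $h$ induces the product topology on $\{0,1\}^{\bN}$. By Baire's theorem, some member of any countable cover is dense in a cylinder. It therefore suffices to compute the covering numbers of cylinders.

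\medskip
\noindent\textit{Example: Geometric decay.} Let $\mu_k=\rho^k$ with $0<\rho<1$. Two subsets that first differ at sensor $m$ are at a distance of order $\rho^m$. Thus every cylinder has covering number of order $2^m$ at this scale, and $\dim\cP=\log2/\log(1/\rho)$. The best additional delay that is attainable at every $\cA$ is
\[
\Bigl(\frac{\log2}{2\log(1/\rho)}+o(1)\Bigr)\log\log\gamma .
\]
Any positive number can occur as the coefficient, although each sensor has only two possible distributions.

\medskip
\noindent\textit{Example: Polynomial decay.} Let $\mu_k=k^{-\beta}$ with $\beta>1/2$. Specifying the first $m$ sensors gives a cover by $2^m$ balls whose radius is of order $m^{1/2-\beta}$. The Varshamov--Gilbert bound, applied to sensors $m+1,\ldots,2m$, gives exponentially many subsets in any fixed cylinder whose mutual distances are of the same order. Hence $\ord\cP=2/(2\beta-1)$, and the best additional delay that is attainable at every $\cA$ is $(\log\gamma)^{1/(2\beta)+o(1)}$.

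\medskip
\noindent\textit{Example: Unknown magnitudes.} If the post-change mean can be any non-zero square-summable sequence, there is no common rate at all. Indeed, by Baire's theorem an infinite-dimensional Hilbert space is not a countable union of totally bounded sets, so Theorem~\ref{thm:norate} applies.

\subsection{Correlated normal streams}

Let $K$ sensors change from $\cN(0,\Sigma)$ to $\cN(\theta,\Sigma)$, where $\Sigma$ is known and invertible and $\theta$ lies in an arbitrary set $\cP\subset\bR^K\setminus\{0\}$. Here $\dim$ is the Euclidean packing dimension. By Theorem~\ref{thm:rates}(i), one scheme has $\Delta_\theta\le(L/2+o(1))\log\log\gamma$ whenever $\theta$ has $L$ non-zero entries, for all $L$ simultaneously. On the other hand, for any scheme the set on which $\limsup\Delta_\theta/\log\log\gamma<K/2$ has Lebesgue measure zero. In this model the characterization can be sharpened to a bounded term.

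\begin{proposition}\label{prop:normal}
Let $\psi(\gamma)\ge0$ be any function. There is a scheme with $\Delta_\theta(\gamma)\le\psi(\gamma)+\calo(1)$ for every $\theta\in\cP$ if and only if $\cP$ is a countable union of bounded sets $\Theta_j$, each of which satisfies
\[
\log N\bigl(\Theta_j,(\log\gamma)^{-1/2}\bigr)\le\psi(\gamma)+\calo(1).
\]
\end{proposition}

\section{Conclusions}\label{sec:conc}

We showed that change detection with a known pre-change distribution is equivalent to one-sided testing up to a bounded term, and we used this to classify the additional delays that are attainable over an arbitrary class of post-change distributions. Second-order asymptotic optimality characterizes countable classes, with constants determined by Kraft's inequality. For larger classes, the cost of uncertainty is determined by Hellinger covering numbers after a countable decomposition. The bounds are pointwise, their constants need not be uniform over the class, and we did not address the computational cost of the rules. Since the proof of Theorem~\ref{thm:converse} simulates pre-change data, its extension to a composite pre-change class remains open.

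\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{A confirmatory test.} Fix a countable algebra that generates the $\sigma$-field of the observation space. Let $\cG$ be the countable set of rational-valued simple functions $g$ over this algebra with $\Exp_\infty[e^{g(X_1)}]<1$. Fix weights $\pi_g>0$ that sum to one, and set $W_t^g:=\sum_{s\le t}g(X_s)$.

By the Donsker--Varadhan formula, $I_\theta$ is the supremum of $\Exp_0^\theta[g(X_1)]-\log\Exp_\infty[e^{g(X_1)}]$ over bounded measurable $g$. Such a function can be approximated boundedly, in probability under both distributions, by rational simple functions over the algebra. After subtracting constants we obtain
\[
\sup_{g\in\cG}\Exp_0^\theta[g(X_1)]=I_\theta .
\]
For $\alpha\in(0,1]$, let
\[
\sigma(\alpha):=\inf\bigl\{t\ge1:\ W_t^g\ge-\log(\alpha\pi_g)\ \text{ for some }g\in\cG\bigr\}.
\]
Each $\exp(W_t^g)$ is a $\Pro_\infty$-supermartingale, so $\sigma(\alpha)$ has level $\alpha$. If $\Exp_0^\theta[g(X_1)]\ge I'>0$, Wald's identity gives
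\begin{equation}\label{eq:confirm}
\Exp_0^\theta[\sigma(\alpha)]\le\frac{\log(1/\alpha)+\log(1/\pi_g)+\|g\|_\infty}{I'} .
\end{equation}

\emph{Construction of $\tau$.} We may assume that $\Exp_\infty[T]<\infty$. Otherwise we truncate $T$ at a sufficiently large time, which does not increase $\tilde\cJ_\theta$.

Split $U_1$ into two independent uniform variables. Use one of them to draw an integer $\nu$ with probabilities $\Pro_\infty(T>s)/\Exp_\infty[T]$, $s\ge0$, and then an artificial history of length $\nu$ from $\Pro_\infty(\,\cdot\mid T>\nu)$. The other takes the place of $U_1$. Apply $T$ to the artificial history followed by the real data. In the rest of the proof, $T$ and $W^g$ refer to this concatenated path. If the real observations have distribution $\theta$, the joint law $\hat\Pro^\theta$ of $\nu$ and the path is
\begin{equation}\label{eq:joint}
\hat\Pro^\theta(\nu=s,\ \text{path}\in B)=\frac{\Pro_s^\theta(B\cap\{T>s\})}{\Exp_\infty[T]} .
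\end{equation}
If they have density $f$, the joint law $\hat\Pro_\infty$ is given by the same formula with $\Pro_\infty$ in place of $\Pro_s^\theta$.

When $T$ stops, it has used $T-\nu$ real observations. At that time compute
\[
w_s:=\sum_{g\in\cG}\pi_g\,\frac{\exp(-W_s^g)}{\sum_{u=0}^{T-1}\exp(-W_u^g)},\qquad0\le s<T .
\]
These numbers depend only on the path, and they sum to one. Now apply the test $\sigma(p\,w_\nu)$ to the subsequent observations. Let $\tau$ be the total number of real observations used.

\emph{Level.} By \eqref{eq:joint},
\[
\Pro_\infty(\tau<\infty)\le p\,\hat\Exp_\infty[w_\nu]=\frac{p}{\Exp_\infty[T]}\,\Exp_\infty\Bigl[\sum_{s<T}w_s\Bigr]\le\frac p\gamma .
\]

\emph{Expected sample size.} Fix $\theta$ with $\tilde\cJ_\theta[T]<\infty$, fix $I'\in(0,I_\theta)$, and choose $g\in\cG$ with $\Exp_0^\theta[g(X_1)]\ge I'$. By \eqref{eq:joint},
\begin{equation}\label{eq:first}
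\hat\Exp^\theta[T-\nu]=\frac{\sum_{s\ge0}\Exp_s^\theta[(T-s)^+]}{\sum_{s\ge0}\Pro_\infty(T>s)}\le\tilde\cJ_\theta[T].
\end{equation}
The bounded function $g$ has negative mean before the change and positive mean after it. Hence there are $\lambda,\rho\in(0,1)$, depending only on $\theta$ and $g$, such that $\Exp_\infty[e^{\lambda g(X_1)}]\le\rho$ and $\Exp_0^\theta[e^{-\lambda g(X_1)}]\le\rho$. We have $1/w_\nu\le(R_\nu+R'_\nu)/\pi_g$, where
\[
R_s:=\sum_{0\le u<s}e^{W_s^g-W_u^g},\qquad R'_s:=\sum_{u\ge s}e^{-(W_u^g-W_s^g)} .
\]
Since $x\mapsto x^\lambda$ is subadditive, $\hat\Exp^\theta[(R'_\nu)^\lambda]\le1/(1-\rho)$. For the other term, the recursion $R_{s+1}=(1+R_s)e^{g(X_{s+1})}$ and the inclusion $\{T>s+1\}\subset\{T>s\}\in\cF_s$ give
\[
\Exp_\infty[R_{s+1}^\lambda;\,T>s+1]\le\rho\,\Pro_\infty(T>s)+\rho\,\Exp_\infty[R_s^\lambda;\,T>s].
\]
Sum over $s<n$, use $R_0=0$, rearrange and let $n\to\infty$. This yields
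\[
\hat\Exp^\theta[R_\nu^\lambda]=\frac{\sum_s\Exp_\infty[R_s^\lambda;\,T>s]}{\Exp_\infty[T]}\le\frac{\rho}{1-\rho}.
\]
By Jensen's inequality,
\[
\hat\Exp^\theta[\log(1/w_\nu)]\le\log\frac1{\pi_g}+\frac1\lambda\log\frac{1+\rho}{1-\rho}.
\]
Together with \eqref{eq:confirm} and \eqref{eq:first}, this proves \eqref{eq:converse} with
\[
C(\theta,I')=\frac1{I'}\Bigl(2\log\frac1{\pi_g}+\|g\|_\infty+\frac1\lambda\log\frac{1+\rho}{1-\rho}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\tau$ be the test of Theorem~\ref{thm:converse} with $p=1$, and set $\alpha:=\Pro_\infty(\tau<\infty)\le1/\gamma$ and $b:=\log\gamma$. We only need to consider those $\theta$ with $\tilde\cJ_\theta[T]<\infty$. For these, $\Exp_0^\theta[\tau]<\infty$, and so $\alpha>0$ by absolute continuity. Define $\Mea:=\Pro_\infty(\,\cdot\mid\tau<\infty)$.

Let $\tau':=\max\{\tau,n\}$. Both $\Pro_0^\theta$ and $\Mea$ are concentrated on $\{\tau<\infty\}$. On this event their restrictions to $\cF_{\tau'}$ have densities $\exp(Z_{\tau'}^\theta)$ and $1/\alpha$ with respect to $\Pro_\infty$. The data-processing inequality and Wald's identity give
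\[
\KL(\theta^n\,\|\,\Mea_n)\le I_\theta\,\Exp_0^\theta[\tau']+\log\alpha\le I_\theta\,\Exp_0^\theta[\tau]-b+nI_\theta\,\Pro_0^\theta(\tau<n).
\]
If $n\ge1$, then a change of measure, Kolmogorov's inequality and the bound $nI_\theta\le b/4$ imply
\[
\Pro_0^\theta(\tau<n)\le e^{b/2}\alpha+\Pro_0^\theta\Bigl(\max_{t\le n}Z_t^\theta>b/2\Bigr)\le e^{-b/2}+\frac{16\,nV_\theta}{b^2}.
\]
Hence $nI_\theta\,\Pro_0^\theta(\tau<n)\le1+V_\theta/I_\theta$. The lemma follows from \eqref{eq:converse} with $I'=I_\theta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Set $n:=\lfloor(\log\gamma)/(4k)\rfloor\ge(\log\gamma)/(8k)$. Take $\theta_1,\ldots,\theta_L\in\Theta$, and let $F_j$ be the density of $\theta_j^n$. Draw $i$ uniformly from $\{1,\ldots,L\}$ and $Y$ from $F_i$. The average of $\KL(\theta_j^n\,\|\,\Mea_n)$ over $j$ is at least the mutual information between $i$ and $Y$. The latter is at least $\log L+\Exp[\log q(i\,|\,Y)]$ for any conditional probability mass function $q$. Choosing $q(j\,|\,y)\propto\sqrt{F_j(y)}$, we obtain from Lemma~\ref{lem:code} and Jensen's inequality
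\begin{equation}\label{eq:ho}
\psi+k\ge\log L-\Exp\Bigl[\log\sum_j\sqrt{F_j(Y)/F_i(Y)}\Bigr]\ge\log L-\log\max_i\sum_{j}\bigl(1-h^2(\theta_i,\theta_j)\bigr)^n .
\end{equation}

Suppose that $N(\Theta,\varepsilon)>e^{\psi+k+1}$. Then $\Theta$ contains $L:=\lceil e^{\psi+k+1}\rceil\le e^{\psi+k+2}$ points whose mutual distances exceed $\varepsilon$. Since $n\varepsilon^2\ge\psi+k+2$, the last sum in \eqref{eq:ho} is at most $1+Le^{-n\varepsilon^2}\le2$. Thus $\psi+k\ge\psi+k+1-\log2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose that $h(\theta,\theta')\le\varepsilon\le1/2$, and let $q:=(1-\varepsilon^2)f_{\theta'}+\varepsilon^2f$. We first show that, uniformly in $\theta'$,
\begin{equation}\label{eq:kl}
\omega:=\int f_\theta\log(f_\theta/q)=\calo(\varepsilon^{2-2/m}).
\end{equation}
We have $\int(\sqrt{f_{\theta'}}-\sqrt q)^2\le\int|f_{\theta'}-q|\le2\varepsilon^2$, so $\int(\sqrt{f_\theta}-\sqrt q)^2\le8\varepsilon^2$. There is an absolute constant $c$ such that
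\[
x\log x-x+1\le c\,(\sqrt x-1)^2\bigl(1+(\log x)^+\bigr),\qquad x>0,
\]
because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. We apply this with $x=f_\theta/q$ and integrate against $q$. Note that $\log x\le\log(f_\theta/f)+2\log(1/\varepsilon)$, and that $(\sqrt{f_\theta}-\sqrt q)^2\le f_\theta$ where $x>1$. Therefore, for every $B>0$,
\[
\omega\le8c\,\varepsilon^2\bigl(1+2\log(1/\varepsilon)+B\bigr)+c\,\Exp_0^\theta[\ell_1^\theta;\,\ell_1^\theta>B].
\]
The last expectation is at most $B^{1-m}\Exp_0^\theta|\ell_1^\theta|^m$, and the choice $B=\varepsilon^{-2/m}$ proves \eqref{eq:kl}.

We may assume that $\varepsilon_j(\gamma)\le1/2$. For each $j$, take a minimal cover of $\Theta_j$ with radius $\varepsilon_j(\gamma)$, and let $N_j$ be its size. For each center $\theta'$, run a CUSUM chart with increments $\xi_t=\log(q/f)(X_t)$ and threshold $b_j:=\log(2^{j+1}N_j\gamma)$. Run also the repeated version of the test $\sigma(1/(2\gamma))$ from the proof of Theorem~\ref{thm:converse}, and stop at the first alarm. The levels of the underlying one-sided tests sum to at most $1/\gamma$, so this rule belongs to $\ccg$ by \eqref{eq:lorden}. Since $I'<I_\theta$ is arbitrary in \eqref{eq:confirm}, it has $\Delta_\theta=o(\log\gamma)$ for every $\theta\in\cP$.

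For $\theta\in\Theta_j$, consider the chart of a center within distance $\varepsilon_j(\gamma)$ of $\theta$. Its increments have mean $I_\theta-\omega\ge I_\theta/2$ for large $\gamma$. As $\Pro_0^\theta(\xi_1-\ell_1^\theta>x)\le e^{-x}$, we have $\Exp_0^\theta[(\xi_1^+)^2]\le2\Exp_0^\theta[(\ell_1^\theta)^2]+4$. By Lorden's inequality \cite{lorden70}, the expected overshoot of this random walk over any positive level is at most $\Exp_0^\theta[(\xi_1^+)^2]/\Exp_0^\theta[\xi_1]=\calo(1)$. Wald's identity and \eqref{eq:lorden} now give
\begin{equation}\label{eq:chart}
I_\theta\,\cJ_\theta[T_\gamma]\le\bigl(\log\gamma+\log N_j+\calo(1)\bigr)\,(1+2\omega/I_\theta),
\end{equation}
and the claim follows from \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
(i) The set on which a scheme is second-order optimal is the union over $k$ of the sets
\[
\{\theta\in\cP_k:\ \Delta_\theta(\gamma)\le k\ \text{ for all }\gamma>k\}.
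\]
By Proposition~\ref{prop:lower}, the $k$th set is covered by at most $e^{2k+1}$ balls of arbitrarily small radius, so it is finite. Conversely, if $\cP$ is countable, apply Corollary~\ref{cor:merge} to the oracle schemes.

(ii) \emph{Sufficiency.} Set $p_\theta:=e^{-I_\theta r(\theta)}$. We may assume that some $p_\theta$ is positive, and only countably many are. For each of these, let $S^\theta$ be a CUSUM rule with a positive threshold such that $\Exp_\infty[S^\theta]\ge\gamma/p_\theta$ and $\Exp_\infty[S^\theta]\sim\gamma/p_\theta$. Let $T:=\min_\theta S^\theta$. By \eqref{eq:oracle}, $\cJ_\theta[T]\le\cJ_\theta^*(\gamma)+r(\theta)+o(1)$.

The expected residual run length of a CUSUM rule is largest when its statistic is at zero. Hence
\[
\Exp_\infty[S^\theta]\le\Exp_\infty[T]+\Pro_\infty(T<S^\theta)\,\Exp_\infty[S^\theta],
\]
which implies $\Pro_\infty(T=S^\theta)\le p_\theta\,\Exp_\infty[T]/\gamma$. Summing over $\theta$ shows that $T\in\ccg$.

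\emph{Necessity.} It suffices to prove \eqref{eq:kraft} for finitely many points $\theta_1,\ldots,\theta_L$ at which $r$ is finite. We write $i$ in place of $\theta_i$ and $T$ in place of $T_\gamma$, and we take $\gamma$ large. The idea is to split $T$ into $L$ rules whose false alarm rates add up to that of $T$.

\emph{Step 1: residual run lengths.} For almost every history with $T>t$, the continuation of $T$ is a detection rule whose Lorden delay under $\theta_1$ is at most $\cJ_1[T]\le(\log\gamma)/I_1+\calo(1)$. Lemma~\ref{lem:code} with $n=0$, applied to this continuation, provides a constant $c$ such that
\begin{equation}\label{eq:residual}
\Exp_\infty[(T-t)^+\mid\cF_t]\le c\gamma\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 2: the split rules.} Fix a small $\eta>0$ and set $n:=\lceil\sqrt{\log\gamma}\,\rceil$. Apply $T$ repeatedly, restarting it after each alarm, and let $A_1<A_2<\cdots$ be the alarm times, with $A_0=0$. If a cycle has at least $n$ observations, label its alarm with the index in $\{1,\ldots,L\}$ that maximizes the likelihood of the last $n$ of them. Otherwise leave it unlabeled. Let $\pi_i$ be the $\Pro_\infty$-probability that a cycle receives label $i$, so that $\sum_i\pi_i\le1$. Define $T_i$ as the first time at which one of the following occurs:
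\begin{enumerate}
\item[(a)] an alarm receives label $i$;
\item[(b)] $Z_t^i-Z_{A_m}^i\ge\log(1/\eta)$ for some $m\ge1$ with $A_m<t$;
\item[(c)] the CUSUM rule for $\theta_i$ with threshold $\log(\gamma/\eta)$ stops.
\end{enumerate}

\emph{Step 3: delay of $T_i$.} We work under $\Pro_\nu^i$, conditionally on $\cF_\nu$. Let $A$ be the first alarm after $\nu$, so that $A-\nu$ has conditional mean at most $\cJ_i[T]$. Let $y$ be the conditional probability that $A-\nu<n$. Let $m_\eta<\infty$ be the expected time that $Z^i$ needs to reach $\log(1/\eta)$ under $\Pro_0^i$.

For $t\ge\nu+n$, the event $\{A=t\}$ is contained in $\{A>t-n\}$, which is independent of the observations in $(t-n,t]$. The probability that these observations give a label other than $i$ is at most $\sum_{j\ne i}(1-h^2(\theta_i,\theta_j))^n$. Summing over $t$, we find that the conditional probability that $A-\nu\ge n$ and the label is not $i$ is at most
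\[
\cJ_i[T]\sum_{j\ne i}\bigl(1-h^2(\theta_i,\theta_j)\bigr)^n=o(1).
\]
Therefore, by (a) and (b), the conditional delay of $T_i$ is at most
\begin{equation}\label{eq:d1}
\cJ_i[T]+m_\eta\,(y+o(1)).
\end{equation}

For a second bound, let $\zeta$ be the time that $Z_{\nu+\cdot}^i-Z_\nu^i$ needs to reach $\log(\gamma/\eta)$. It is independent of $\cF_\nu$, and $I_i\zeta/\log\gamma\to1$ in $L^1$ by the strong law and the elementary renewal theorem. We use (b) on $\{A-\nu<n\}$ and (c) on its complement. The conditional delay of $T_i$ is then at most
\begin{equation}\label{eq:d2}
n+m_\eta+(1-y+o(1))\,\frac{\log\gamma}{I_i}.
\end{equation}
Both $o(1)$ terms are uniform in $\nu$ and in the history. If $y\le\eta/(2m_\eta)$ we apply \eqref{eq:d1}. Otherwise \eqref{eq:d2} is smaller than $\cJ_i^*(\gamma)$ for large $\gamma$. In either case, for large $\gamma$,
\begin{equation}\label{eq:d3}
\cJ_i[T_i]\le\cJ_i^*(\gamma)+r(\theta_i)+2\eta .
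\end{equation}

\emph{Step 4: false alarms of $T_i$.} Let $D:=\min\{m:A_m\ge T_i\}$ and $\bar D:=\Exp_\infty[D]$. By (c) and \eqref{eq:residual}, $\Exp_\infty[A_D]<\infty$. Since $\{D\ge m\}=\{T_i>A_{m-1}\}$, Wald's identity gives $\Exp_\infty[A_D]=\bar D\,\Exp_\infty[T]$. In particular, $\Exp_\infty[T_i]\le c\gamma\bar D$.

Sum over the cycles and one-sided tests that are started before $T_i$. The $\Pro_\infty$-probabilities that $T_i$ is caused by (a), (b) and (c) are then at most
\[
\pi_i\bar D,\qquad\eta\bar D,\qquad\frac\eta\gamma\,\Exp_\infty[T_i]\le c\eta\bar D,
\]
respectively. Hence $1\le(\pi_i+(1+c)\eta)\bar D$. Moreover, $T_i<A_D$ is possible only in cases (b) and (c), so \eqref{eq:residual} gives
\[
\gamma\bar D\le\Exp_\infty[A_D]\le\Exp_\infty[T_i]+c\gamma\,(1+c)\eta\bar D .
\]
For sufficiently small $\eta$ we conclude that
\[
\Exp_\infty[T_i]\ge\gamma_i:=\gamma\,\frac{1-c(1+c)\eta}{\pi_i+(1+c)\eta}.
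\]

\emph{Step 5: conclusion.} We have $\cJ_i^*(\gamma_i)\le\cJ_i[T_i]$. Thus \eqref{eq:oracle} and \eqref{eq:d3} imply $\log(\gamma_i/\gamma)\le I_i(r(\theta_i)+2\eta)+o(1)$, and so
\[
\sum_{i=1}^Le^{-I_i(r(\theta_i)+2\eta)}\le\limsup_{\gamma\to\infty}\sum_{i=1}^L\frac\gamma{\gamma_i}\le\frac{1+L(1+c)\eta}{1-c(1+c)\eta}.
\]
The constant $c$ does not depend on $\eta$, and letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) Suppose that a scheme attains $d$, and let $s'>s\ge0$. The set $\{d\le s\}$ is the union over $k\ge3$ of
\[
\Theta_k:=\bigl\{\theta\in\cP_k:\ d(\theta)\le s,\ \ \Delta_\theta(\gamma)\le(s'/2)\log\log\gamma\ \text{ for all }\gamma\ge k\bigr\}.
\]
Proposition~\ref{prop:lower} gives $\log N(\Theta_k,\varepsilon_\gamma)\le(s'/2)\log\log\gamma+k+1$ for large $\gamma$. Here $\varepsilon_\gamma$ is continuous in $\gamma$ and $\log(1/\varepsilon_\gamma)\sim\frac12\log\log\gamma$, so it takes all sufficiently small values. Hence $\dim\{d\le s\}\le s'$, and we let $s'\downarrow s$.

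Conversely, suppose that the condition holds. For all rationals $0\le s<s'$, write $\{d\le s\}$ as a countable union of sets with $N(\cdot,\varepsilon)\le\varepsilon^{-s'}$ for small $\varepsilon$. Pair each of these sets with each radius $(\log\gamma)^{-(1+\eta)/2}$, where $\eta>0$ is rational, and apply Proposition~\ref{prop:upper} to this countable list. If $d(\theta)\le s$, take $m$ so large that $(1+\eta)(1-1/m)\ge1$. Then
\[
\Delta_\theta(\gamma)\le(1+o(1))\,\frac{s'(1+\eta)}2\log\log\gamma .
\]
It remains to let $s$ and $s'$ decrease to $d(\theta)$ and $\eta\downarrow0$.

(ii) For necessity, repeat the first argument with $\psi=(\log\gamma)^{s'}$, where $s<s'<1$. Now $\varepsilon_\gamma^2$ is of order $(\log\gamma)^{s'-1}$, so
\[
\log N(\Theta_k,\varepsilon_\gamma)=\calo\bigl(\varepsilon_\gamma^{-2s'/(1-s')}\bigr).
\]
Letting $s'\downarrow s$ gives the condition.

For sufficiency, take all rationals $s\in[0,1)$ and $u>2s/(1-s)$. Write $\{a\le s\}$ as a countable union of sets with $\log N(\cdot,\varepsilon)\le\varepsilon^{-u}$ for small $\varepsilon$, and pair them with the radius $(\log\gamma)^{-1/(2+u)}$. If $a(\theta)\le s$, Proposition~\ref{prop:upper} gives
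\[
\Delta_\theta(\gamma)=\calo\bigl((\log\gamma)^{(u+2/m)/(2+u)}\bigr)
\]
for every $m$. The exponent tends to $s$ as $m\to\infty$ and $u\downarrow2s/(1-s)$, and we let $s\downarrow a(\theta)$. Points with $a(\theta)=1$ are covered by the last assertion of that proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norate}]
If a common rate $\psi$ exists, then $\cP$ is the union of the sets
\[
\{\theta\in\cP_k:\ \Delta_\theta(\gamma)\le k\psi(\gamma)\ \text{ for all }\gamma>k\}.
\]
By Proposition~\ref{prop:lower}, each of them has finite covering numbers along radii that tend to zero, so it is totally bounded.

Conversely, let $\cP=\bigcup_j\Theta_j$ with each $\Theta_j$ totally bounded. Choose integers $n(\gamma)\to\infty$ so slowly that, for large $\gamma$, we have $\log N(\Theta_j,1/n(\gamma))\le\sqrt{\log\gamma}$ for all $j\le n(\gamma)$. Proposition~\ref{prop:upper}, with $\varepsilon_j=1/n(\gamma)$ and $m=2$, gives the rate $\psi(\gamma)=1+\sqrt{\log\gamma}+(\log\gamma)/n(\gamma)$.
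\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Write $\|x\|^2:=x^\top\Sigma^{-1}x$ and $\varepsilon:=(\log\gamma)^{-1/2}$. We have $1-h^2(\theta,\theta')=\exp(-\|\theta-\theta'\|^2/8)$, and the Kullback--Leibler divergence between $\theta$ and $\theta'$ is $\|\theta-\theta'\|^2/2$.

For necessity, decompose $\cP$ into the sets
\[
\Theta_k:=\{\theta\in\cP_k:\ \Delta_\theta(\gamma)\le\psi(\gamma)+k\ \text{ for all }\gamma>k\},
\]
which are bounded because $I_\theta=\|\theta\|^2/2\le k$. Apply \eqref{eq:ho} to a maximal subset of $\Theta_k$ whose mutual Hellinger distances exceed $\varepsilon$. Its points are also $\varepsilon$-separated in norm, and $n\varepsilon^2\ge1/(8k)$. By a volume comparison, $\sum_j\exp(-n\|\theta_i-\theta_j\|^2/8)$ is bounded by a constant that depends only on $k$ and $K$. Hence $\log N(\Theta_k,\varepsilon)\le\psi(\gamma)+\calo(1)$.

For sufficiency, use the rule in the proof of Proposition~\ref{prop:upper} with $\varepsilon_j=\varepsilon$ and $q=f_{\theta'}$. Then $\omega=\calo(1/\log\gamma)$ and $\log N_j=\calo(\log\log\gamma)$, so \eqref{eq:chart} gives $\Delta_\theta(\gamma)\le\log N_j+\calo(1)$.
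\end{proof}

\end{document}
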